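# Online closed testing needs infinitely many calibrators for the square-root rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online true discovery procedure observes an unbounded sequence of p-values and reports, at every time $t$, a lower confidence bound for the number of false hypotheses among those selected. State-of-the-art procedures calibrate each p-value into one e-value (`SeqE-Guard`) or into infinitely many, and apply closed testing to the products. For a single hypothesis this number is immaterial, because an average of products of sequential e-values is again such a product. We show that in closed testing it determines the rate of convergence. In a two-groups model, `SeqE-Guard` leaves order $t/\log t$ true discoveries uncertified at arbitrarily late times, however its e-values are chosen, and we find the sharp constant. With $k\ge2$ calibrators per hypothesis, the optimal loss is $t^{\beta_k+o(1)}$, where $1/\beta_k=1+(k-1)k^{-k/(k-1)}$. Thus two calibrators give $t^{4/5}$, and the exponent $1/2$ requires infinitely many. Explicit procedures attain these rates whenever the non-null p-values are bounded away from one.

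## 1 Introduction

In online multiple testing, hypotheses $H_1,H_2,\ldots$ arrive over time and their total number is unknown. A true discovery procedure $\boldsymbol d$ assigns to each finite query set $S$ a lower bound $\boldsymbol d(S)$ for the number of false hypotheses in it. All these bounds must be correct simultaneously with probability at least $1-\alpha$ [7, 9].

Fischer and Ramdas [6] proved that admissible coherent online procedures are built from test martingales for the intersection hypotheses. These martingales may be chosen separately for each intersection. Their `SeqE-Guard` algorithm is much more economical: it attaches one e-value to each hypothesis and reuses it in every intersection. This already improves the bounds of Katsevich and Ramdas [11]. To improve those of Meah, Blanchard and Roquain [13], however, they averaged infinitely many products.

We ask how much each additional e-value per hypothesis is worth. Sequential testing of a single hypothesis suggests that it is worth nothing. A mixture of test martingales factors into sequential e-values, and bets decaying roughly like $t^{-1/2}$ are a standard substitute for mixing [16]. In closed testing, however, the factors of the mixture depend on the intersection, and this turns out to change the answer.

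### 1.1 Our contribution

We measure a procedure by its *shortfall*, the number of true discoveries that it fails to certify.

**Our theoretical contribution.** We determine the optimal shortfall for every number of calibrators per hypothesis (Table 1). The lower bounds hold almost surely, at every level $\alpha$, and for all data-adaptive choices of the e-values. For one e-value they cover the hedged and boosted e-values of [6]. To our knowledge, no lower bounds on the rate of these procedures were known.

**Our methodological contribution.** We construct matching procedures.

1. For `SeqE-Guard`, bets of order $1/(\log t\log\log t)$ are optimal. With bets of order $t^{-1/2}$, its bound on the true discovery proportion converges to the *square* of the correct value.
2. For $k\ge2$, the optimal exponent is attained by $k$ copies of `SeqE-Guard` that take turns.
3. If the null p-values are exactly uniform, a second e-value that bets *against* the alternative brings the shortfall down to $\sqrt t\log t$.

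| Calibrators per hypothesis | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Shortfall | $\kappa t/\log t$ | $t^{4/5}$ | $t^{0.722\ldots}$ | $t^{0.679\ldots}$ | $O(\sqrt{t\log\log t})$ |

*Table 1: The constant $\kappa$ and the exponents for finite $k$ are optimal.*

### 1.2 Paper outline

Section 2 defines the procedures and the model. Section 3 treats one e-value (Section 3.1), finitely many calibrators (Section 3.2) and exactly uniform p-values (Section 3.3). The Supplementary Material discusses related literature and contains the longer proofs.

## 2 Online true discovery bounds with several e-values

### 2.1 The procedures

Let $P_i$ be the p-value for $H_i$, let $I_0$ and $I_1$ index the true and the false hypotheses, and fix $\alpha\in(0,1)$.

An *e-sequence* is a sequence $E_i=e_i(P_i)$, where $e_i:[0,1]\to[0,\infty]$ is chosen measurably from $P_1,\ldots,P_{i-1}$ and satisfies $\int_0^1e_i\le1$. It is *monotone* if every $e_i$ is nonincreasing, that is, a calibrator [15].

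Monotone e-sequences are sequential e-values whenever the null p-values are valid conditional on the past. General e-sequences are sequential e-values when the null p-values are conditionally exactly uniform. If conservative p-values must be allowed, monotonicity costs nothing. Indeed, suppose $e(P)$ is an e-value for every valid p-value $P$. Taking $P$ uniform on points $y_j\ge j/n$, $j\le n$, and letting $n\to\infty$ shows that $x\mapsto\sup_{y\ge x}e(y)$ is a calibrator.

Given $k\le\infty$ e-sequences $(E_i^r)_{i\in\mathbb N}$ and positive weights $\omega_r$ summing to one, define

$$
W_I^{n,r}=\prod_{i\in I,\,i\le n}E_i^r,\qquad
\phi_I=\mathbb 1\Big\{\exists n:\sum_r\omega_rW_I^{n,r}\ge1/\alpha\Big\},\qquad
\boldsymbol d(S)=\min\{|S\setminus I|:\phi_I=0\}. \tag{1}
$$

By Ville's inequality and the online closure principle [5, 6], $\boldsymbol d$ is an online procedure with simultaneous true discovery guarantee. For $k=1$ it is the bound computed by `SeqE-Guard` [6, Theorem 3.1].

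In general, $\boldsymbol d$ dominates the *union procedure*, which runs `SeqE-Guard` on the $r$-th e-sequence at level $\omega_r\alpha$ and reports the largest bound. Our impossibility results therefore apply to both. Our constructions, except that of Section 3.3, need only the union procedure.

### 2.2 The shortfall

We evaluate power in the two-groups model. Independently across $i$, hypothesis $H_i$ is true with probability $\pi_0\in(0,1)$, in which case $P_i$ is uniform. With probability $\pi_1=1-\pi_0$ it is false, and $P_i$ has a nonincreasing density $g$. This includes the Gaussian model simulated in [6].

For a fixed threshold $p\in(0,1)$ and real $t\ge1$, the query path and the shortfall are

$$
S_t=\{i\le t:P_i\le p\},\qquad \Delta_t=|S_t\cap I_1|-\boldsymbol d(S_t).
$$

The lower bounds on $\Delta_t$ need no further assumption. For upper bounds the null proportion must be estimable, and we assume:

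**(A)** There is a known $\lambda\in[p,1)$ such that $g=0$ on $(\lambda,1]$.

Neither the model nor (A) is needed for validity. Put

$$
\gamma=\frac p{1-\lambda},\qquad h(x)=\mathbb 1\{x\le p\}-\gamma\mathbb 1\{x>\lambda\},\qquad \widehat T_t=\sum_{i\le t}h(P_i).
$$

Thus $\widehat T_t$ is Storey's estimate [14] of the number of true discoveries. Since $\int h=0$, assumption (A) and the law of the iterated logarithm give

$$
\widehat T_t-|S_t\cap I_1|=\sum_{i\in I_0,\,i\le t}h(P_i)=O\big(\sqrt{t\log\log t}\big)\quad\text{a.s.} \tag{2}
$$

For $0<\varepsilon\le\varepsilon_*:=1/(2+2\gamma)$, the function $1+\varepsilon h$ is a calibrator. We call $\varepsilon$ its *bet*.

### 2.3 Mixed bets and decaying bets

**Lemma 2.1.** *For all $r$, $t$ and $\mu>0$, both (1) and the union procedure satisfy*

$$
\boldsymbol d(S_t)\ge\sum_{i\le t}\min\big\{\mu\log E_i^r,\ \mathbb 1\{P_i\le p\}\big\}-\mu\log\frac1{\omega_r\alpha}.
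$$

*Proof.* If $W_I^{t,r}<1/(\omega_r\alpha)$, then

$$
|S_t\setminus I|\ge\sum_{i\notin I,\,i\le t}\mathbb 1\{P_i\le p\}+\mu\sum_{i\in I,\,i\le t}\log E_i^r-\mu\log\frac1{\omega_r\alpha}.
$$

Bound each summand below by the minimum in the statement. ∎

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have

$$
\min\big\{\varepsilon^{-1}\log(1+\varepsilon h(x)),\ \mathbb 1\{x\le p\}\big\}\ge h(x)-\varepsilon h(x)^2. \tag{3}
$$

If a horizon $n$ is known, the constant bet $\varepsilon_*/\sqrt n$ therefore gives $\boldsymbol d(S_t)\ge\widehat T_t-O(\sqrt n)$ for all $t\le n$. Without a horizon, one can use the familiar geometric grid of bets [10].

**Proposition 2.2.** *Let $k=\infty$, $E_i^r=1+\varepsilon_*2^{-r}h(P_i)$ and $\omega_r=1/(r(r+1))$. Under (A), $\Delta_t\le O(\sqrt{t\log\log t})$ almost surely.*

*Proof.* Lemma 2.1 and (3) give $\widehat T_t-\boldsymbol d(S_t)\le O(2^{-r}t+2^r\log(r+1))$ for every $r$. Take $2^r\asymp\sqrt{t/\log\log t}$ and use (2). ∎

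The usual way of replacing this grid by a single e-sequence fails.

**Example 1 (Decaying bets square the true discovery proportion).** Assume (A), and let $k=1$ and $E_i=1+\varepsilon_*h(P_i)/\sqrt i$. Put $\nu=\pi_1\int_0^pg$ and $\varrho=\nu+\pi_0p$. The true discovery proportion of $S_t$ tends to $\nu/\varrho$.

For $y\in(0,1)$, let $I_y=\{1,\ldots,t\}\setminus S_{yt}$. Unselected e-values are at most one, while selected e-values exceed one and decrease in time. Hence $I_y$ has the smallest product at every time $n\le t$ among all sets that omit at most $|S_{yt}|$ elements of $S_t$.

This product is at most one for $n\le yt$. By the strong law of large numbers, uniformly in $yt\le n\le t$,

$$
\log W_{I_y}^{n,1}=2\varepsilon_*\big(\nu\sqrt n-\varrho\sqrt{yt}\big)+o(\sqrt t).
$$

So $I_y$ is eventually accepted if $y>(\nu/\varrho)^2$ and eventually rejected if $y<(\nu/\varrho)^2$. Consequently, $\boldsymbol d(S_t)/|S_t|\to(\nu/\varrho)^2$ almost surely. A true discovery proportion of 70% is reported as 49%.

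## 3 Optimal rates with finitely many e-values

Example 1 displays the main obstacle. Bets must tend to zero, since a bet $\varepsilon$ on a true hypothesis loses order $\varepsilon^2$ in expected log-wealth. But the least favorable intersection keeps the losses from early, large bets and omits the corresponding gains. Many later, smaller gains are then spent on repaying those losses.

### 3.1 The limits of `SeqE-Guard`

Define the local true discovery rate $\tau$ and the constant $\kappa$ by

$$
\tau(x)=\frac{\pi_1g(x)}{\pi_0+\pi_1g(x)},\qquad \kappa=\int_0^p\pi_1g(x)\log\frac1{\tau(x)}\,dx,
$$

where the integrand is zero if $g(x)=0$. Since $y\log(1+\pi_0/y)<\pi_0$, we have $0<\kappa<\pi_0p$.

Let $\theta(y)=\varepsilon_*/(\log y\log\log y)$ for $y\ge16$, with $\theta(y)=\theta(16)$ for $y<16$ and $\theta(\infty)=0$. Consider the calibrators

$$
e_i(x)=1+\theta\big(i/\tau(x)\big)\mathbb 1\{x\le p\}-\frac{\mathbb 1\{x>\lambda\}}{1-\lambda}\int_0^p\theta\big(i/\tau(y)\big)\,dy. \tag{4}
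$$

**Theorem 3.1.** *Let $k=1$.*

*(a) For every e-sequence, monotone or not,*

$$
\limsup_{t\to\infty}\frac{\Delta_t}{t/\log t}\ge\kappa\quad\text{a.s.}
$$

*(b) Under (A), the calibrators (4) attain equality.*

The idea for (a) is to start from the set of true hypotheses and exchange early true ones for a larger number of late false ones. A small shortfall means that no such exchange gives an accepted intersection. This limits both the size of the bets and the speed of their decay, and the two limits meet at $1/\log t$. The proof is in Sections S.2 and S.3.

**Remark 1.** The calibrators (4) use $\tau$. The choice $E_i=1+\theta(i)h(P_i)$ needs no knowledge of $\pi_0$ or $g$ and attains the same rate with a constant of at most $\pi_0p$ (Section S.3). Its upper bound on the number of *false* discoveries is thus too large by a factor of at most $1+(1+o(1))/\log t$.

### 3.2 Finitely many calibrators

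With two or more e-sequences, one can repay its old losses while another supplies the reported bound. For $2\le k<\infty$, define $\zeta=k^{-1/(k-1)}$ and

$$
\beta_k=\frac1{1+\zeta-\zeta^k}=\frac1{1+(k-1)k^{-k/(k-1)}}\in(1/2,1).
$$

Note that $\beta_2=4/5$ and $\beta_k\to1/2$.

> **Algorithm 1: `Relay-Guard`**
>
> **Input:** p-values $P_1,P_2,\ldots$ and an integer $k\ge2$.
>
> **Output:** true discovery bounds for $S_1\subseteq S_2\subseteq\cdots$.
>
> 1. For $m\ge1$, set $t_m=\exp(\zeta^{-m})$ and $\varepsilon_m=\varepsilon_*t_m^{\beta_k-1}$. For $m\le0$, set $t_m=0$.
> 2. For $r\in\{1,\ldots,k\}$ and $m\in\{r,r+k,r+2k,\ldots\}$, set $E_i^r=1+\varepsilon_mh(P_i)$ whenever $t_{m-k}<i\le t_m$.
> 3. Run `SeqE-Guard` at level $\alpha/k$ on each e-sequence and report the largest bound.

**Theorem 3.2.** *Let $2\le k<\infty$.*

*(a) For any $k$ monotone e-sequences and any weights, procedure (1) satisfies*

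$$
\limsup_{t\to\infty}\frac{\log\max(\Delta_t,1)}{\log t}\ge\beta_k\quad\text{a.s.}
$$

*(b) `Relay-Guard` satisfies $\boldsymbol d(S_t)\ge\widehat T_t-Ct^{\beta_k}$ for all $t$ and all sequences of p-values, where $C$ depends only on $k,p,\lambda,\alpha$. Under (A), its shortfall is therefore at most $O(t^{\beta_k})$ almost surely.*

For (a), the exchange argument shows that every time scale needs an e-sequence whose cumulative bet has grown almost linearly over a long preceding period and is still small. On a logarithmic time axis this becomes a scheduling problem with $k$ machines, whose value is $\beta_k$. The proof is in Section S.4.

*Proof of (b).* Write $\beta=\beta_k$. By enlarging $C$, we may assume $t\in(t_{m-1},t_m]$ with $m>k$. Apply Lemma 2.1 with $r\equiv m\pmod k$ and $\mu=1/\varepsilon_m$.

By (3), each summand with $i>t_{m-k}$ is at least $h(P_i)-\varepsilon_mh(P_i)^2$. An earlier summand has some bet $\varepsilon_j\ge\varepsilon_m$ and is at least

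$$
-2\gamma\varepsilon_j/\varepsilon_m\ge h(P_i)-(1+2\gamma)\varepsilon_j/\varepsilon_m.
$$

The earlier bets sum to at most $\sum_{j\le m-k}\varepsilon_jt_j=O(t_{m-k}^\beta)$. Hence

$$
\widehat T_t-\boldsymbol d(S_t)\le O\big(t\,t_m^{\beta-1}+t_{m-k}^\beta t_m^{1-\beta}\big).
$$

The first term is at most $t^\beta$. Since $1-\beta+\beta\zeta^k=\beta\zeta$, the second equals $t_{m-1}^\beta\le t^\beta$. The claim about the shortfall follows from (2). ∎

In particular, the infinite mixtures in [6] cannot be replaced by finite ones.

**Corollary 3.3.** *Assume (A), put $\beta_1=1$, and let $\boldsymbol d^\infty$ be the procedure of Proposition 2.2. Let $\boldsymbol d$ be any procedure (1) with $k<\infty$ monotone e-sequences, at any level in $(0,1)$. For every $\beta<\beta_k$, almost surely*

$$
\boldsymbol d^\infty(S_t)-\boldsymbol d(S_t)>t^\beta\quad\text{for infinitely many }t\in\mathbb N.
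$$

*If $\lambda=p$, this also holds when $\boldsymbol d^\infty$ is the `closed u-online-simple` or the `m-online-simple` procedure of [6] with all thresholds equal to $p$.*

*Proof.* By Theorems 3.1(a) and 3.2(a), it suffices that $\boldsymbol d^\infty$ has shortfall at most $O(\sqrt{t\log t})$. Proposition 2.2 gives this in the first case.

The two procedures of [6] are the union procedure and procedure (1) with weights $\omega_r=6/(\pi^2r^2)$ and

$$
\log E_i^r=\log(1+\varepsilon)\mathbb 1\{P_i\le p\}-\varepsilon p,\qquad \varepsilon=r^{-1}\log\big(1/(\omega_r\alpha)\big).
$$

For $\lambda=p$, this equals $\varepsilon(1-p)h(P_i)+O(\varepsilon^2)$. Lemma 2.1 with $\mu=1/(\varepsilon(1-p))$ gives $\widehat T_t-\boldsymbol d^\infty(S_t)\le O(\varepsilon t+r)$. Take $r=\lceil\sqrt{t\log t}\rceil$ and use (2). ∎

### 3.3 Exactly uniform p-values

Theorem 3.1(a) does not need monotonicity, but Theorem 3.2(a) does. If the null p-values are conditionally uniform, we may add an e-sequence that bets against small p-values. Although it loses on every selected hypothesis, it repairs Example 1: an intersection that omits the early gains is now rejected by the opposite bet.

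**Proposition 3.4.** *Let $k=2$, with equal weights and $E_i^\pm=1\pm\varepsilon_*h(P_i)/\sqrt i$. Under (A), procedure (1) has $\Delta_t\le O(\sqrt t\log t)$ almost surely.*

*Proof.* Let $\phi_I=0$ and $Y_n=\sum_{i\in I,\,i\le n}\varepsilon_*h(P_i)/\sqrt i$. Both products stay below $2/\alpha$. Using $\log(1+y)\ge y-y^2$, we obtain

$$
|Y_n|\le K_t:=\log(2/\alpha)+(1+\log t)/4\qquad(n\le t).
$$

Summation by parts gives $\sum_{i\in I,\,i\le t}h(P_i)\le2K_t\sqrt t/\varepsilon_*$. Therefore

$$
|S_t\setminus I|\ge\sum_{i\notin I,\,i\le t}h(P_i)\ge\widehat T_t-2K_t\sqrt t/\varepsilon_*,
$$

and (2) completes the proof. ∎

## 4 Discussion

Coherent online procedures rest on test martingales for the intersection hypotheses [6]. We have quantified the cost of generating all these martingales from a fixed number of e-sequences. Without a known horizon, and with p-values that may be conservative, each additional e-sequence improves the optimal exponent, and no finite number reaches $1/2$. A practical consequence is that betting schedules designed for one hypothesis should not be transferred unchanged to `SeqE-Guard`.

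Our results are asymptotic and concern a fixed threshold and a fixed proportion of signals. The lower bounds apply at arbitrarily late times, not necessarily at all times. For $k\ge2$ we determine the exponent but not the factor $t^{o(1)}$, and we have not tuned `Relay-Guard` for moderate $t$. Sparse signals and data-dependent thresholds remain open.

# Supplementary material

## S.1 Related literature

Simultaneous true discovery bounds go back to Genovese and Wasserman [7] and Goeman and Solari [9]. Closed testing is necessary for admissibility offline [8], for online familywise error control [5], and for coherent online true discovery procedures [6]. Recent work develops online e-closure principles for the false discovery rate [4, 18]. Clerico, Ota and Imaizumi [2] obtain complete classes for finitely many arbitrarily dependent e-values. These works describe the structure of valid procedures, whereas we ask which rates survive a restriction on that structure.

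The closest work on consistency is by Meah, Blanchard and Roquain [13]. They showed that the bounds of [11] need not converge to the nominal level of a reference procedure, and restored convergence through infinite unions. Fischer and Ramdas [6] improved these bounds and noted that the improvements are not instances of `SeqE-Guard`. Our results cover all predictable calibrators: one suffices for $\Delta_t\le o(t)$ under (A), but no finite number matches the rate of an infinite union.

Combining a grid of bets is classical [3, 10], and Proposition 2.2 only serves as a benchmark. Decaying predictable bets are studied in [16].

Finally, $\beta_k/(1-\beta_k)=k^{k/(k-1)}/(k-1)$ is the optimal acceleration ratio for scheduling contract algorithms on $k-1$ processors [1, 12]. Geometric round-robin schedules, and the ratio argument at the end of Section S.4, are standard in that literature. Their role in closed testing, where the schedule is geometric in $\log t$ and the ratio becomes an exponent, appears to be new.

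## S.2 An exchange lemma

Let $k<\infty$. Fix disjoint intervals $A_1,\ldots,A_m\subseteq(0,p]$, called *cells*, and numbers $\eta_j>0$ with $\pi_1g\ge\eta_j$ on $A_j$. We work in one of two settings:

- (i) $k=1$;
- (ii) all e-sequences are monotone, $m=1$ and $A_1=(0,q]$.

Define the predictable quantities

$$
u_i^r=\sqrt{e_i^r}-1,\qquad \sigma_i^r=-\int_0^1u_i^r,\qquad \tilde b_i^{rj}=\int_{A_j}(u_i^r+\sigma_i^r),\qquad b_i^{rj}=\max(\tilde b_i^{rj},0).
$$

Here $b_i^{rj}$ measures the bet on cell $j$. The function $u_i^r+\sigma_i^r$ is $\sqrt{e_i^r}$ minus its mean. From $\int(1+u_i^r)^2\le1$ and the Cauchy–Schwarz inequality, we get

$$
\int_0^1(u_i^r)^2\le2\sigma_i^r\le2,\qquad (b_i^{rj})^2\le\min(1,2\sigma_i^r). \tag{S.1}
$$

In setting (ii) we have $\tilde b_i^{r1}\ge0$, because $u_i^r+\sigma_i^r$ is nonincreasing with integral zero.

For $L\subset(0,\infty)$, let $B^{rj}(L)=\sum_{i\in L\cap\mathbb N}b_i^{rj}$. For unions of real intervals, $|\cdot|$ denotes length.

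**Lemma S.1.** *Almost surely there exist $n_1\in\mathbb N$ and $c>0$ with the following property, where $B^{rj}(t):=B^{rj}((n_1,t])$. Let $t\ge n_1$. For each $j$, let $n_1\le v_j\le w_j\le t$, and let $L_j\subseteq(n_1,v_j]$ be a union of at most $k+1$ intervals. If*

$$
\eta_j\big(B^{rj}(w_j)-B^{rj}(v_j)\big)\le\pi_0B^{rj}(L_j)+c\,B^{rj}(v_j)^2/t\qquad\text{for all }r,j, \tag{S.2}
$$

*then*

$$
\Delta_t\ge\sum_j|A_j|\big(\eta_j(w_j-v_j)-\pi_0|L_j|\big)-\sqrt t\log t. \tag{S.3}
$$

The statement is pathwise, so $v_j$, $w_j$ and $L_j$ may depend on all the data.

*Proof.* Let $V_1,V_2,\ldots$ be auxiliary independent uniform variables. Let $\mathcal G_n$ be generated by $(P_i,\mathbb 1\{i\in I_0\},V_i)_{i\le n}$, and put $D^r(n)=\sum_{i\le n}\sigma_i^r$.

*Step 1: an accepted set.* Let $\Omega_n$ be the event that

$$
\sum_r\omega_rW^{N,r}_{I_0\cap(n,\infty)}\le\alpha^{-1/2}\quad\text{for all }N.
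$$

Ville's inequality gives $\mathbb P(\Omega_n\mid\mathcal G_n)\ge1-\sqrt\alpha$. Hence $\mathbb P(\bigcup_l\Omega_l\mid\mathcal G_n)\ge1-\sqrt\alpha$ for every $n$. By Lévy's zero–one law, almost surely some $\Omega_{n_0}$ occurs. Put $I_*=I_0\cap(n_0,\infty)$.

*Step 2: the indices to be exchanged.* Define

$$
R_j=\{i\in I_0:P_i\in A_j,\ \tilde b_i^{rj}\ge0\text{ for all }r\},\qquad
Q_j=\{i\in I_1:P_i\in A_j,\ V_i\pi_1g(P_i)\le\eta_j\}.
$$

In both settings, the $\mathcal G_{i-1}$-conditional mean of $u_i^r(P_i)\mathbb 1\{i\in X\}$ is

- equal to $-\pi_0\sigma_i^r$ for $X=I_0$;
- at least $\pi_0(b_i^{rj}-|A_j|\sigma_i^r)$ for $X=R_j$;
- equal to $\eta_j(\tilde b_i^{rj}-|A_j|\sigma_i^r)\le\eta_jb_i^{rj}$ for $X=Q_j$.

Subtracting these means and summing over $i\le n$ gives finitely many square-integrable martingales $M$. By (S.1), each has $\langle M\rangle_n=O(D^r(n))$.

Almost surely, such a martingale converges on $\{\langle M\rangle_\infty<\infty\}$ and is $o(\langle M\rangle_n)$ on the complement [17, Sections 12.13–12.14]. So $M$ converges if $D^r(\infty)<\infty$, and is $o(D^r(n))$ otherwise. For every $\epsilon>0$ and all sufficiently large $n_1$, it follows that

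$$
|M_w-M_v|\le\epsilon\big(1+D^r(w)\big)\qquad(n_1\le v\le w). \tag{S.4}
$$

*Step 3: the constants.* Fix an outcome for which the preceding statements hold. Choose $\epsilon,c>0$ so small that $\epsilon':=(1+m(k+2))\epsilon+2mc$ satisfies

$$
\epsilon'\le\pi_0(1-p)/2,\qquad 2\epsilon'\big(1+D^r(\infty)\big)\le\tfrac14\log(1/\alpha)\ \text{ whenever }D^r(\infty)<\infty.
$$

Choose $n_1\ge n_0$ so large that (S.4) holds and, whenever $D^r(\infty)=\infty$,

$$
\sum_{i\in I_*,\,i\le n_1}u_i^r(P_i)\le-\pi_0(1-p)D^r(n_1),\qquad e^{1-\pi_0(1-p)D^r(n_1)}<\alpha^{-1}-\alpha^{-3/4}. \tag{S.5}
$$

All sufficiently large $n_1$ qualify, since the sum in (S.5) is $-(\pi_0+o(1))D^r(n_1)$.

*Step 4: the exchanged set is accepted.* Form $I$ from $I_*\cap[1,t]$ by deleting $R_j\cap L_j$ and adding $Q_j\cap(v_j,w_j]$ for each $j$. Up to time $n_1$, the set $I$ agrees with $I_*$, so it is not rejected by then.

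Let $n_1<n\le t$. For every $r$ and $j$,

$$
\eta_jB^{rj}\big((v_j,w_j]\cap[1,n]\big)-\pi_0B^{rj}\big(L_j\cap[1,n]\big)\le2cD^r(n).
$$

Indeed, the left side is nonpositive if $n\le v_j$. Otherwise it is at most $cB^{rj}(v_j)^2/t$ by (S.2), and $B^{rj}(v_j)^2\le2tD^r(n)$ by Cauchy–Schwarz and (S.1).

Now sum the conditional means from Step 2, use $\sum_j|A_j|\le p$, and apply (S.4) to at most $1+m(k+2)$ martingale increments. This gives

$$
\sum_{i\in I,\ n_1<i\le n}u_i^r(P_i)\le-\pi_0(1-p)\big(D^r(n)-D^r(n_1)\big)+\epsilon'\big(1+D^r(n)\big).
$$

We have $E_i^r=(1+u_i^r(P_i))^2\le\exp(2u_i^r(P_i))$. If $D^r(\infty)<\infty$, the last display therefore yields $W_I^{n,r}\le\alpha^{-1/4}W_{I_*}^{n_1,r}$. If $D^r(\infty)=\infty$, it combines with (S.5) to give

$$
W_I^{n,r}\le e^{1-\pi_0(1-p)D^r(n)}<\alpha^{-1}-\alpha^{-3/4}.
$$

Since $\sum_r\omega_rW_{I_*}^{n_1,r}\le\alpha^{-1/2}$, we conclude that $\sum_r\omega_rW_I^{n,r}<1/\alpha$. Thus $\phi_I=0$.

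*Step 5: counting.* From $\boldsymbol d(S_t)\le|S_t\setminus I|$, we get

$$
\Delta_t\ge\sum_j\big(\#(Q_j\cap(v_j,w_j])-\#(R_j\cap L_j)\big)-n_0.
$$

The indicators of $\{i\in Q_j\}$ are i.i.d. with mean $\eta_j|A_j|$. The event $\{i\in R_j\}$ is contained in $\{i\in I_0,P_i\in A_j\}$, whose indicators are i.i.d. with mean $\pi_0|A_j|$. By the law of the iterated logarithm, the sums of these i.i.d. indicators over all subintervals of $[0,t]$ are uniformly within $O(\sqrt{t\log\log t})$ of their means. This proves (S.3) if $n_1$ is large enough. ∎

## S.3 Proof of Theorem 3.1

*Proof of (a).* Fix a large integer $N$. Take the cells $A_j=((j-1)p/N,jp/N]$, $j\le N$, with $\eta_j=\pi_1g(jp/N)$, and discard those with $\eta_j=0$. Put

$$
\tau_j=\frac{\eta_j}{\pi_0+\eta_j},\qquad \kappa_N=\sum_j|A_j|\eta_j\log(1/\tau_j).
$$

The integrand defining $\kappa$ is bounded and monotone, so $\kappa_N\to\kappa$. It suffices to prove the claim with $\kappa_N$ in place of $\kappa$.

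Fix an outcome for which Lemma S.1 holds, and suppress $r$. We may assume $\Delta_t\le O(t/\log t)$, since otherwise the limit superior is infinite.

Any cell can be left unused by taking $v_j=w_j$ and $L_j=\emptyset$. If $B^j(t)=0$ for all $t$, then the choice $v_j=n_1$, $w_j=t$, $L_j=\emptyset$ gives a linear shortfall, contrary to our assumption. Hence $a_j(t):=B^j(t)/t\in(0,1]$ for all large $t$. With $c_j=c\tau_j^2/\eta_j$, define

$$
\delta_j(t)=\max\Big\{0,\ 1+c_ja_j(\tau_jt)-\frac{a_j(t)}{a_j(\tau_jt)}\Big\}.
$$

*Step 1: the functions $\delta_j$ bound the shortfall.* Leave cell $j$ unused if $\delta_j(t)=0$. Otherwise, set

$$
\vartheta=\min\{\delta_j(t)/(1-\tau_j),1\},\qquad v_j=\tau_jt,\qquad w_j=t.
$$

Regard $(n_1,v_j]$ as a circle. A uniformly placed arc of relative length $1-\vartheta$ covers each point with probability $1-\vartheta$. Some such arc $L_j$, which consists of at most two intervals, therefore has $B^j(L_j)\ge(1-\vartheta)B^j(v_j)$.

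Divide (S.2) by $\eta_jt\,a_j(v_j)$ and use $\pi_0\tau_j=\eta_j(1-\tau_j)$. We see that (S.2) follows from

$$
a_j(t)/a_j(v_j)\le1-(1-\tau_j)\vartheta+c_ja_j(v_j),
$$

which holds by the choice of $\vartheta$. Moreover, $\eta_j(w_j-v_j)-\pi_0|L_j|\ge\eta_j(1-\tau_j)\vartheta t$. Thus, for large $t$,

$$
\Delta_t\ge t\sum_j|A_j|\eta_j\min\{\delta_j(t),1-\tau_j\}-\sqrt t\log t. \tag{S.6}
$$

Our assumption on $\Delta_t$ now forces $\delta_j(t)=O(1/\log t)$. In particular, the minimum in (S.6) eventually equals $\delta_j(t)$.

*Step 2: each $\delta_j$ is large on average.* Fix $j$ and a large $T_0$. For $y\in[T_0,T_0/\tau_j]$, write

$$
x_n=a_j(y\tau_j^{-n}),\qquad \xi_n=\delta_j(y\tau_j^{-n})\le1/2,\qquad \Pi_n=\prod_{l=1}^n(1-\xi_l).
$$

By the definition of $\delta_j$,

$$
x_n\ge x_{n-1}(1+c_jx_{n-1}-\xi_n)\ge x_{n-1}(1+c_jx_{n-1})(1-\xi_n).
$$

Since $x_{n-1}\le1$, this implies

$$
\frac{\Pi_n}{x_n}\le\frac{\Pi_{n-1}}{x_{n-1}(1+c_jx_{n-1})}\le\frac{\Pi_{n-1}}{x_{n-1}}-\frac{c_j}{1+c_j}\Pi_{n-1}.
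$$

Telescoping and the monotonicity of $\Pi_n$ give $n\Pi_n\le(1+c_j)/(c_jx_0)$. Here $x_0\ge\tau_ja_j(T_0)>0$.

Take logarithms and use $-\log(1-\xi_l)\le\xi_l+\xi_l^2$ together with $\xi_l=O(1/l)$. We obtain $\sum_{l=1}^n\xi_l\ge\log n-O(1)$, uniformly in $y$. Integrating against $dy/y$ over $[T_0,T_0/\tau_j]$ yields

$$
\int_{T_0}^T\delta_j(t)\frac{dt}t\ge\log(1/\tau_j)\log\log T-O(1).
$$

*Step 3: conclusion.* Combining this with (S.6),

$$
\int_{T_0}^T\frac{\Delta_t}{t^2}\,dt\ge\kappa_N\log\log T-O(1).
$$

Since $\int_{T_0}^T dt/(t\log t)=\log\log T-O(1)$, we must have $\limsup_t\Delta_t\log t/t\ge\kappa_N$. ∎

*Proof of (b).* It suffices to consider integer $t$. Apply Lemma 2.1 with $\mu=1/\theta(t)$ to get

$$
\Delta_t\le\sum_{i\le t}X_i+\mu\log(1/\alpha),\qquad X_i=\mathbb 1\{i\in S_t\cap I_1\}-\min\big\{\mu\log E_i,\mathbb 1\{P_i\le p\}\big\}.
$$

For fixed $t$, the $X_i$ are independent and bounded by $O(\mu)$. By Hoeffding's inequality and the Borel–Cantelli lemma, their sum is almost surely within $t^{2/3}$ of its mean for all large $t$.

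Put $\rho_i(x)=\theta(i/\tau(x))/\theta(t)$. Since $|E_i-1|\le(1+\gamma)\theta(i)\le1/2$, assumption (A) gives

$$
\mathbb E X_i\le\int_0^p\big[\pi_1g(x)(1-\rho_i(x))^++\pi_0(\rho_i(x)-1)^+\big]dx+O\big(\mu\theta(i)^2\big). \tag{S.7}
$$

The error terms sum to $O(t\theta(t))=o(t/\log t)$. The integrand vanishes where $g(x)=0$, so fix $x$ with $\tau=\tau(x)>0$.

At most $t/\log^3t$ indices satisfy $i/\tau<t/\log^3t$. Each contributes $O(\mu)$, so together they contribute $o(t/\log t)$, uniformly in $x$. For the other indices we use

$$
-\frac{d\log\theta(y)}{d\log y}=\frac{1+1/\log\log y}{\log y}.
$$

It gives, uniformly in $x$ and $i$,

$$
(1-\rho_i)^+\le(1+o(1))\frac{\log^+(i/(\tau t))}{\log t},\qquad (\rho_i-1)^+\le(1+o(1))\frac{\log^+(\tau t/i)}{\log t}.
$$

Comparison with integrals shows that

$$
\sum_{i\le t}\log^+\frac i{\tau t}\le(t+1)\log\frac1\tau-(1-\tau)t,\qquad \sum_{i\le t}\log^+\frac{\tau t}i\le\tau t.
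$$

Because $\pi_1g(1-\tau)=\pi_0\tau$, the terms without a logarithm cancel in (S.7). Hence $\sum_{i\le t}\mathbb EX_i\le(\kappa+o(1))t/\log t$, as required.

For Remark 1, repeat the calculation with $\rho_i=\theta(i)/\theta(t)\ge1$. Only the second term of the integrand remains, and it sums to at most $(\pi_0p+o(1))t/\log t$. ∎

## S.4 Proof of Theorem 3.2(a)

*Proof.* Choose $q\in(0,p]$ with $\eta:=\pi_1g(q)>0$. Use the single cell $(0,q]$, suppress $j$, and fix an outcome for which Lemma S.1 holds.

Suppose that $\Delta_t\le t^\beta$ for all large $t$, where $\beta\in(1/2,1)$. It suffices to show that $\beta\ge\beta_k$.

An e-sequence with $B^r(t)=0$ for all $t$ always satisfies (S.2), so we disregard it. For the others, there is $b_0>0$ such that $b_0\le B^r(y)\le y$ for all large $y$.

*Step 1: some e-sequence is responsible for each scale.* For a large integer $x$, put $t=2^x$ and $s=t^\beta$. We claim that some $r$ satisfies

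$$
\frac{B^r(y)}y\le x^3\,\frac{\min\{B^r(t),s\}}t\qquad\text{for all }y\in[s,t/2]. \tag{S.8}
$$

Suppose instead that each $r$ has a point $y_r$ violating (S.8). Split $(n_1,y_r]$ into at most $2y_r/s$ intervals of length at most $s$, and select one on which $B^r$ is largest. The union $L$ of the selected intervals has $|L|\le ks$, and for every $r$,

$$
B^r(L)\ge\frac{sB^r(y_r)}{2y_r}\ge\frac{x^3s}{2t}\min\{B^r(t),s\}. \tag{S.9}
$$

Define $K$ by $q(\eta K-\pi_0k)=2$. The interval $(t/2,t]$ contains $\lfloor t/(2Ks)\rfloor$ consecutive blocks $(v,w]$ of length $Ks$. Summed over these blocks and over $r$, the nonnegative numbers $\log(B^r(w)/B^r(v))$ total at most $k\log(t/b_0)=O(x)$. Since $xs/t\to0$, one block satisfies

$$
B^r(w)-B^r(v)\le aB^r(v)\quad\text{for all }r,\qquad a=O(xs/t).
$$

For this block,

$$
\eta aB^r(v)-\frac{cB^r(v)^2}t\le\min\Big\{\eta aB^r(t),\ \frac{\eta^2a^2t}{4c}\Big\}\le O\Big(\frac{x^2s}t\Big)\min\{B^r(t),s\}.
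$$

By (S.9), condition (S.2) therefore holds once $x$ is large. Lemma S.1 gives $\Delta_t\ge2s-\sqrt t\log t>s$, a contradiction. This proves the claim.

*Step 2: each e-sequence has limited capacity.* Fix a large integer $x_0$. Let $C_r$ be the set of integers $x\ge x_0$ for which $r$ satisfies (S.8). By Step 1, these sets cover all integers $x\ge x_0$. Define

$$
U_r=\bigcup_{x\in C_r}[\beta x,x].
$$

We claim that

$$
|U_r\cap[0,x]|\le\beta x+O(\log^2x)\qquad(x\in C_r). \tag{S.10}
$$

With $\ell(x)=\log_2B^r(2^x)$, condition (S.8) reads

$$
x-x'\le\min\{\ell(x),\beta x\}-\ell(x')+3\log_2x\qquad(x\in C_r,\ \beta x\le x'\le x-1). \tag{S.11}
$$

For $x\in C_r$, the set $U_r\cap[0,x]$ is the union of the intervals $[\beta z,z]$ with $z\in C_r$ and $z\le x$. Take a minimal subfamily with the same union, and let $x_1<\cdots<x_J=x$ be its right endpoints. Minimality forces $\beta x_{l+2}>x_l$, so $J=O(\log x)$.

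Put $x_1'=\beta x_1$ and $x_l'=\max(\beta x_l,x_{l-1})$ for $l\ge2$. Then $|U_r\cap[0,x]|=\sum_l(x_l-x_l')$.

Apply (S.11) to each pair $(x_l,x_l')$, bounding the minimum by $\ell(x_l)$ for $l<J$ and by $\beta x$ for $l=J$. Since $\ell(x_l)\le\ell(x_{l+1}')$, the sum is at most

$$
\beta x-\ell(x_1')+3J\log_2x.
$$

As $\ell(x_1')\ge\log_2b_0$, this proves (S.10).

*Step 3: scheduling.* By (S.10), every connected component of $U_r$ is bounded. Its right endpoint therefore belongs to $C_r$.

Set $z_0=x_0$. Given $z_{n-1}$, choose $r_n$ with $z_{n-1}+1\in C_{r_n}$, and let $z_n$ be the right endpoint of the component of $U_{r_n}$ containing $z_{n-1}+1$. The integers $z_n$ increase strictly, and this component contains $[\beta(z_{n-1}+1),z_n]$. Intervals with the same $r_n$ lie in different components and are thus disjoint.

Fix $n>k$. For each $r\in\{r_1,\ldots,r_n\}$, apply (S.10) at the last $z_l$ with $l\le n$ and $r_l=r$. These are at most $k$ distinct points among $z_1,\ldots,z_n$, so

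$$
\sum_{l=1}^n(z_l-\beta z_{l-1}-\beta)\le\beta(z_n+\cdots+z_{n-k+1})+O(\log^2z_n).
$$

Let $Z_n=z_1+\cdots+z_n$. Both $n$ and $\log^2z_n$ are $o(Z_n)$. The last display therefore becomes $Z_n-\beta Z_{n-1}\le\beta(Z_n-Z_{n-k})+o(Z_n)$, or

$$
\frac{1-\beta}\beta\le\frac{Z_{n-1}}{Z_n}-\frac{Z_{n-k}}{Z_n}+o(1).
$$

Let $\xi=\liminf_nZ_{n-1}/Z_n\in[0,1]$. Then $\liminf_nZ_{n-k}/Z_n\ge\xi^k$. Along a subsequence on which $Z_{n-1}/Z_n\to\xi$, we obtain

$$
\frac{1-\beta}\beta\le\xi-\xi^k\le\zeta-\zeta^k=\frac{1-\beta_k}{\beta_k},
$$

because $\zeta=k^{-1/(k-1)}$ maximizes $z-z^k$ on $[0,1]$. Hence $\beta\ge\beta_k$. ∎
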